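\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\N}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\ba}{\bm a}
\newcommand{\bz}{\bm z}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\br}{\bm r}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\bxi}{\bm\xi}
\newcommand{\tT}{\widetilde T}
\newcommand{\tM}{\widetilde M}
\newcommand{\tl}{\widetilde\ell}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{The speciation time of optimal transport\\ for high-dimensional mixtures of pure states}}
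\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biroli and M\'ezard have shown that optimal transport from noise to a symmetric mixture of two Gaussians separates the modes in an exponentially short time. They expected the same for general high-dimensional multimodal data, and proposed the Curie--Weiss model as a test. We prove this, and compute the exponent, for any fixed number of well-separated regular pure states, with no symmetry assumption. Arbitrary well-conditioned log-concave states are allowed. First, we show that the Brenier potential is the maximum of the potentials of the pure states, up to a dimension-free error. Second, we resolve the boundary layer between two states. The speciation time is $e^{-\cB(1+o(1))}$, where $\cB$ is the largest relative entropy, with respect to the data, along the linear interpolation of their two Brenier maps. Third, we obtain an explicit exponent for the Curie--Weiss model with Gaussian smoothing. It is not the thermodynamic free-energy barrier, and can be arbitrarily larger.
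\end{abstract}

\section*{Introduction}

A generative dynamics which turns Gaussian noise into multimodal data has to split the noise between the modes. This event, called speciation, has been studied in detail for diffusion and flow matching \cite{bm2023,bbbm,raya,aranguri}. For optimal transport it was analyzed by Biroli and M\'ezard \cite{bm2026}, on the mixture $\frac12\N(\bm m,\sigma^2I)+\frac12\N(-\bm m,\sigma^2I)$ with $|\bm m|^2=gd$. They found a shock, formed in a time of order $e^{-gd/(2\sigma^2)}$. Their computation uses the fact that this transport problem is one-dimensional. They left open the case of general well-separated modes, and in particular the Curie--Weiss model.

The difficulty is that the speciation time is the inverse of a derivative of the Brenier map \cite{brenier}, evaluated on a set of exponentially small probability. Lower bounds on the derivatives of any map generating a multimodal law are given in \cite{salmona,tam}. In the other direction, Gw\'o\'zd\'z \cite{gwozdz} recently obtained dimension-free Lipschitz bounds for Brenier maps to log-Lipschitz perturbations of a Gaussian, which include Gaussian mixtures with a common covariance. The exponent of this general bound has the right order but not the right constant. In fixed dimension, the potential for a target with disconnected support is known to be a maximum of convex functions \cite{km}, and the resulting cells have been compared with those of diffusion \cite{bozorgnia}. To our knowledge, the exponent of the speciation time has not been determined for any model which does not reduce to one dimension.

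Our result, stated in Section~\ref{sec:speciation}, gives this exponent for a general mixture of pure states, together with the profile of the boundary layer. Section~\ref{sec:examples} applies it to Gaussian mixtures with arbitrary covariances and to the Curie--Weiss model.

The derivation has two parts. Section~\ref{sec:cells} describes the Brenier map at typical points. Section~\ref{sec:layer} carries this information into the boundary layer, by means of subsolutions of the linearized Monge--Amp\`ere operator. This operator was used for dimension-free estimates in the log-concave case by Kolesnikov \cite{kol1,kol2} and by Klartag and Kolesnikov \cite{kk}. Auxiliary estimates are proved in the Appendix.

\section{Speciation in optimal transport}
\label{sec:speciation}

\subsection{Speciation time}

Let $\gamma$ be the standard Gaussian density on $\R^d$, let $P_0$ be the data density, and let $T=\nabla\Phi$ be the Brenier map from $\gamma$ to $P_0$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for $L^2$ norms. At backward time $\tau\in[0,1]$ the noise point $\bz$ has moved to $X_\tau(\bz)=(1-\tau)\bz+\tau T(\bz)$, where the density is
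\begin{equation}
 \rho_\tau(X_\tau(\bz))=\frac{\gamma(\bz)}{\det[(1-\tau)I+\tau DT(\bz)]}.
\end{equation}
As in \cite{bm2026}, we identify speciation with a depletion of the density by a factor of order one. We set
\begin{equation}
 \tau(\bz)=\inf\{\tau\in[0,1]:\ \rho_\tau(X_\tau(\bz))\le\gamma(\bz)/2\},
 \qquad \Lambda(\bz)=\|DT(\bz)\|,
\end{equation}
with $\tau(\bz)=1$ if the set is empty.

In the one-dimensional model one evaluates $\tau$ at the origin. In general the modes are separated by curved walls in noise space, and we need to look at typical points of these walls. We do so by following the random curve
\begin{equation}
 \bz_\theta=\bg\cos\theta+\bg'\sin\theta,\qquad \theta\in\R/2\pi\mathbb Z,
\end{equation}
where $\bg,\bg'$ are independent with law $\gamma$. We call it \emph{the circle}. For each $\theta$, the point $\bz_\theta$ and the velocity $\dot\bz_\theta$ are independent standard Gaussians.

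\subsection{General formalism}

Fix $K\ge2$ and $\kappa\ge1$. A probability density $e^{-V}$ on $\R^d$ is called \emph{regular} if $V$ is smooth, $D^2V\le\kappa^2I$, and its second moment is at most $\kappa^2d$. No convexity is required. The pure states are densities $\nu_1,\dots,\nu_K$, and $T_k=\nabla\Phi_k$ denotes the Brenier map from $\gamma$ to $\nu_k$. We make three assumptions.
\begin{enumerate}
\item[\bf (H1)] \textbf{Regularity.} The densities $P_0=e^{-V}$ and $\nu_1,\dots,\nu_K$ are regular, and each $T_k$ is $\kappa$-Lipschitz.
\item[\bf (H2)] \textbf{Decomposition.} There are random variables $(J,\by,\ba)$ such that $\PP(J=k)=w_k\ge1/\kappa$, the law of $\by$ given $J=k$ is $\nu_k$, the law of $\ba$ is $P_0$, and $\br=\ba-\by$ satisfies $\E e^{|\br|^2/\kappa^2}\le2$.
\item[\bf (H3)] \textbf{Separation.} The Wasserstein distances satisfy $W_2(\nu_j,\nu_k)\ge\sqrt d/\kappa$ for $j\ne k$.
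\end{enumerate}
For an exact mixture $P_0=\sum_kw_k\nu_k$ one takes $\br=0$. The regularity of $P_0$ then follows from that of the $\nu_k$, because a sum of log-convex functions is log-convex. By Caffarelli's theorem, recalled in Section~\ref{sec:tools}, (H1) therefore holds for any mixture of states with $\kappa^{-2}I\le-D^2\log\nu_k\le\kappa^2I$ and second moments at most $\kappa^2d$. The remainder $\br$ is needed for mean-field models.

Our error term improves under the optional condition
\begin{equation}
 |\partial_{\bv}D^2\Phi_k|\le\kappa|\bv|\qquad\text{for all $k$ and $\bv$},
 \label{eq:H4}
\end{equation}
which is trivial for Gaussian states. We put $L=1$ if \eqref{eq:H4} holds, $L=d^{1/4}$ otherwise, and
\begin{equation}
 \eta=L\sqrt{d\log d}=o(d).
\end{equation}

For $j\ne k$ and $s\in[0,1]$, let $T^s_{jk}=(1-s)T_j+sT_k$, and let $\nu^s_{jk}$ be the image of $\gamma$ under this map. This path is the generalized geodesic from $\nu_j$ to $\nu_k$ with base $\gamma$ \cite{ags}. Its free-energy profile and its barrier are
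\begin{equation}
 \cF_{jk}(s)=\KL(\nu^s_{jk}\|P_0),\qquad \cB_{jk}=\max_{0\le s\le1}\cF_{jk}(s).
 \label{eq:barrier}
\end{equation}
These quantities do not involve the unknown map $T$.

The additive constants in the potentials $\Phi_k$ will be fixed in \eqref{eq:normalization}. The set of \emph{active labels} at $\bz$ is
\begin{equation}
 \cA(\bz)=\{k:\ \Phi_k(\bz)\ge\max_i\Phi_i(\bz)-\log^2d\}.
\end{equation}
A \emph{$jk$-crossing} is a closed arc of the circle along which $\cA\subset\{j,k\}$, with $\cA=\{j\}$ at one end and $\cA=\{k\}$ at the other.

\subsection{Main result}

\begin{theorem}
Assume (H1)--(H3). There are constants $c,C,d_0>0$, depending only on $K$ and $\kappa$, such that the following holds for $d\ge d_0$.
\begin{enumerate}
\item[\rm(i)] \textbf{Cells.} Let $\bz=T^{-1}(\ba)$, which has law $\gamma$. For all $u>0$, with probability at least $1-Ce^{-u/C}$,
\begin{equation}
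 |T(\bz)-T_J(\bz)|^2\le u,\qquad \Phi_J(\bz)\ge\max_k\Phi_k(\bz)-u,\qquad
 \big|\Phi(\bz)-\max_k\Phi_k(\bz)\big|\le u.
 \label{eq:cells}
\end{equation}
\item[\rm(ii)] \textbf{Boundary layer.} With probability at least $1-1/d$, one has $\log\Lambda\le C\eta$ at all points of the circle with a single active label, and every $jk$-crossing $\mathcal I$ has the following two properties.
\begin{enumerate}
\item[\rm(a)] For every $\bz\in\mathcal I$ there is $s\in[0,1]$ with $|T(\bz)-T^s_{jk}(\bz)|\le C\sqrt{\log d}$ and $\log\Lambda(\bz)\le\cF_{jk}(s)+C\eta$.
\item[\rm(b)] For every $s\in[0,1]$ there is $\bz\in\mathcal I$ with $|T(\bz)-T^s_{jk}(\bz)|\le C\sqrt{\log d}$ and $\log\Lambda(\bz)\ge\cF_{jk}(s)-C\eta$.
\end{enumerate}
In particular, the speciation time of the crossing is
\begin{equation}
 \tau_{\rm OT}:=\inf_{\bz\in\mathcal I}\tau(\bz)=\exp\big[-\cB_{jk}+O(\eta)\big].
 \label{eq:main}
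\end{equation}
\item[\rm(iii)] \textbf{The barrier is extensive.} One has $cd\le\cB_{jk}\le Cd$ for all $j\neq k$.
\item[\rm(iv)] \textbf{Crossings are generic.} As $d\to\infty$, $\gamma(\cA=\{k\})=w_k+o(1)$, and with probability $1-o(1)$ no point of the circle has three active labels.
\end{enumerate}
\end{theorem}

Let us check that (a) and (b) imply \eqref{eq:main}. They give $\log\max_{\mathcal I}\Lambda=\cB_{jk}+O(\eta)$. Moreover
\[
 (1-\tau)^{d-1}\tau\Lambda\le\det[(1-\tau)I+\tau DT]\le e^{d\tau\Lambda},
\]
and $\Lambda\ge1/\kappa$ by \eqref{eq:caffarelli} below. If $\Lambda\ge8d$, the left-hand side is at least $2$ at $\tau=4/\Lambda$. Hence in all cases $(\log2)/(d\Lambda)\le\tau(\bz)\le8d/\Lambda$, which gives \eqref{eq:main}.

Part (iv) shows that crossings account for all changes of mode along the circle. When there is no triple point, the open sets $\{\cA\subset\{j,k\}\}$ cover the circle. An arc whose endpoints have a single active label can then be cut into finitely many pieces, each lying in one of these sets, with different pairs for consecutive pieces. Every cut point has a single active label, and every piece across which this label changes is a crossing. Since $\bz_0$ and $\bz_{\pi/2}$ are independent, a crossing exists with probability at least $1-\sum_kw_k^2-o(1)$.

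\paragraph{Discussion.}
The formula has a simple heuristic reading. Across a wall the noise point hardly moves, while its image runs along the segment from $T_j(\bz)$ to $T_k(\bz)$. Suppose that, in the $d-1$ directions tangent to the wall, $T$ stretches volumes as $T^s_{jk}$ does. Conservation of mass then forces the stretching in the last direction to be about $\nu^s_{jk}/P_0$, whose typical value is $e^{\cF_{jk}(s)}$. The main task is to justify the supposition, since a small relative error in each tangent direction would change the exponent.

\section{Gaussian mixtures and the Curie--Weiss model}
\label{sec:examples}

\subsection{Gaussian mixtures}

Take $P_0=\sum_kw_k\N(\bm m_k,R_k^2)$, with weights bounded below, $|\bm m_k|=O(\sqrt d)$, and symmetric matrices $R_k$ whose eigenvalues are bounded above and below by positive constants. Assume (H3). Here $T_k(\bz)=\bm m_k+R_k\bz$, so $L=1$ and $\nu^s_{jk}=\N(\bm m^s,(R^s)^2)$, where $\bm m^s$ and $R^s$ are the linear interpolations. We have $-\log P_0=\min_i(-\log\nu_i)+O(1)$, and each $\log\nu_i$ has variance $O(d)$ under $\nu^s_{jk}$. Therefore $\cF_{jk}(s)=\min_i\KL(\nu_{jk}^s\|\nu_i)+O(\sqrt d)$, and
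\begin{equation}
 \log\frac1{\tau_{\rm OT}}=\max_s\min_i\left\{\frac{|R_i^{-1}(\bm m^s-\bm m_i)|^2+|R_i^{-1}R^s|^2-d}{2}+\log\frac{\det R_i}{\det R^s}\right\}+O(\sqrt{d\log d}).
\end{equation}
For $R_k=\sigma I$ the leading term is
\begin{equation}
 \max_{\bx\in[\bm m_j,\bm m_k]}\ \min_i\frac{|\bx-\bm m_i|^2}{2\sigma^2}.
\end{equation}
With two centers $\pm\bm m$ this is the exponent $gd/(2\sigma^2)$ of \cite{bm2026}, whose explicit computation also gives the prefactor in that case. In general each wall has its own exponent, and a third mode near the segment lowers it. Modes with equal means and different covariances also produce a shock.

\subsection{The Curie--Weiss model}
\label{sec:cw}

Let $\bm S\in\{-1,1\}^d$ have probability proportional to $\exp[\beta(\sum_iS_i)^2/(2d)]$, with $\beta>1$. Let $P_0$ be the law of $\bm S+\sigma\bg$, where $\bg$ is an independent standard Gaussian and $\sigma>0$ is fixed. Some smoothing is necessary, since for $\sigma=0$ the Brenier map is piecewise constant. The Hubbard--Stratonovich transformation gives
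\begin{equation}
 P_0\propto\int\dd h\,e^{-d\,f(h)}\,p_h^{\otimes d},\qquad
 f(h)=\frac{h^2}{2\beta}-\log\cosh h,\qquad
 p_h=\frac{e^h\N(1,\sigma^2)+e^{-h}\N(-1,\sigma^2)}{2\cosh h}.
 \label{eq:HS}
\end{equation}
The minima of $f$ are $\pm h_*$, where $h_*=\beta m$ and $m=\tanh\beta m>0$. Let $t_h$ be the increasing map from $\N(0,1)$ to $p_h$, and let $\mu_s$ be the image of $\N(0,1)$ under $(1-s)t_{-h_*}+st_{h_*}$.

We check in Appendix~\ref{app:cw} that (H1)--(H3) hold with the two states $p_{\pm h_*}^{\otimes d}$, and that the barrier is $d\,b(\beta,\sigma)+O(\sqrt d)$, with
\begin{equation}
 b(\beta,\sigma)=\max_{0\le s\le1}\ \min_{h\in\R}\big\{\KL(\mu_s\|p_h)+f(h)-f(h_*)\big\}.
 \label{eq:cw}
\end{equation}
The theorem then gives $b(\beta,\sigma)>0$ and
\begin{equation}
 \tau_{\rm OT}=\exp\big[-d\,b(\beta,\sigma)+O(d^{3/4}\sqrt{\log d})\big].
\end{equation}
We also show there that
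\begin{equation}
 b(\beta,\sigma)\sim\frac{m}{2\sigma^2}\qquad(\sigma\to0).
 \label{eq:smallsigma}
\end{equation}

\paragraph{Discussion.}
Equation \eqref{eq:smallsigma} rules out two natural guesses for the exponent. One is the thermodynamic barrier $f(0)-f(h_*)$, which does not depend on $\sigma$. The other is $m^2/(2\sigma^2)$, obtained by inserting the distance between the two means in the Gaussian formula. The thermodynamic barrier corresponds to flipping spins one after the other. Across a typical point of the wall, optimal transport moves about $md$ coordinates through zero simultaneously, and each costs $1/(2\sigma^2)$.

\section{The Brenier map at typical points}
\label{sec:cells}

\subsection{Notation and standard facts}
\label{sec:tools}

We use four classical results.
\begin{itemize}
\item The Brenier map between two smooth positive densities on $\R^d$ is a smooth diffeomorphism \cite{cef}.
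\item The Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{\lambda_1/\lambda_2}$-Lipschitz if $D^2V_1\le\lambda_1I$ and $D^2V_2\ge\lambda_2I>0$ (Caffarelli \cite{caffarelli}, see also \cite{kol1}).
\item $W_2^2(\mu,\gamma)\le2\KL(\mu\|\gamma)$ (Talagrand \cite{talagrand}).
\item For a locally Lipschitz function $f$ of a standard Gaussian vector (Maurey and Pisier \cite{pisier}),
\begin{equation}
 \E e^{\lambda(f-\E f)}\le\E e^{\pi^2\lambda^2|\nabla f|^2/8}.
 \label{eq:pisier}
\end{equation}
\end{itemize}

Let $\Psi$ and $\Psi_k$ be the Legendre transforms of $\Phi$ and $\Phi_k$. Unless otherwise stated, $\bx$ and $\bz$ are related by $\bx=T(\bz)$, that is, $\bz=\nabla\Psi(\bx)$. We write
\[
 A=D^2\Phi(\bz),\qquad B=D^2\Psi(\bx)=A^{-1},\qquad M_k=D^2\Phi_k .
\]
Caffarelli's theorem, applied to the inverse maps, and (H1) give
\begin{equation}
 0<B\le\kappa I,\qquad \kappa^{-1}I\le M_k\le\kappa I.
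 \label{eq:caffarelli}
\end{equation}

We need the growth bounds
\begin{equation}
 |\nabla V(\bx)|\le C(\sqrt d+|\bx|),\qquad |T_k(\bz)|\le C(\sqrt d+|\bz|),\qquad
 \sup_{|\bz|\le3\sqrt d}|T(\bz)|\le C\sqrt d.
 \label{eq:growth}
\end{equation}
The first holds for any regular density. Indeed, inserting $V(\bx+\bv)\le V(\bx)+\nabla V(\bx)\cdot\bv+\kappa^2|\bv|^2/2$ in $\int e^{-V}=1$ gives $|\nabla V|^2\le2\kappa^2(V+Cd)$. The centered ball of radius $2\kappa\sqrt d$ has mass at least $3/4$ and volume at most $e^{Cd}$, so it contains a point where $V\le Cd$. Expanding around this point gives $V(\bx)\le C(d+|\bx|^2)$, and the bound follows.

The second bound holds because $T_k$ is Lipschitz and $\|T_k\|_2\le\kappa\sqrt d$. The same argument applies to $\nabla\Psi_k$.

For the third, consider the ball of radius $\sqrt d$ centered at $\bz+2\sqrt d\,T(\bz)/|T(\bz)|$. By monotonicity of $T$, one has $|T|\ge|T(\bz)|/3$ on this ball, whose Gaussian mass is at least $e^{-Cd}$. On the other hand, (H2) and the second bound give $\PP(|\ba|\ge u)\le Ce^{-u^2/C}$ for $u\ge C\sqrt d$. Hence $|T(\bz)|\le C\sqrt d$.

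\subsection{Proof of (i)}

Let $\bz=T^{-1}(\ba)$ and $\bz'=T_J^{-1}(\by)$. Both have law $\gamma$, and $\bz'$ is independent of $J$. We first show that
\begin{equation}
 \PP(|\bz-\bz'|>u)\le Ce^{-u^2/C}.
 \label{eq:zz}
\end{equation}
We apply the stability argument for smooth and strongly convex potentials \cite{balakrishnan} conditionally on the event to be bounded.

Let $E=\{J=k,\ |\bz-\bz'|>u\}$ have probability $p>0$. In this paragraph all laws and norms are conditional on $E$. The laws of $\bz$ and $\bz'$ have densities at most $1/p$ with respect to $\gamma$. By Talagrand's inequality we can construct $\hat\bz$, with the same law as $\bz$, such that $\|\hat\bz-\bz'\|_2\le\omega:=2\sqrt{2\log(1/p)}$. Jensen's inequality and (H2) give $\|\br\|_2^2\le\kappa^2\log(2/p)$. Since $\E\Phi(\hat\bz)=\E\Phi(\bz)$, convexity gives $\E\,\ba\cdot(\hat\bz-\bz)\le0$. Here $\Phi$ is integrable because $\nabla\Phi\in L^2(\gamma)$. By \eqref{eq:caffarelli},
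\begin{align*}
 \Phi_k(\bz)&\ge\Phi_k(\bz')+\by\cdot(\bz-\bz')+|\bz-\bz'|^2/(2\kappa),\\
 \Phi_k(\hat\bz)&\le\Phi_k(\bz')+\by\cdot(\hat\bz-\bz')+\kappa|\hat\bz-\bz'|^2/2 .
\end{align*}
The two left-hand sides have the same expectation. Using $\by=\ba-\br$, we obtain
\[
 \frac{\|\bz-\bz'\|_2^2}{2\kappa}\le\frac{\kappa\omega^2}2+\E\,\by\cdot(\hat\bz-\bz)
 \le\frac{\kappa\omega^2}2+\|\br\|_2\big(\omega+\|\bz-\bz'\|_2\big).
\]
Thus $u^2\le\|\bz-\bz'\|_2^2\le C\log(2/p)$, which proves \eqref{eq:zz}. The first inequality in \eqref{eq:cells} follows, since $|T(\bz)-T_J(\bz)|\le|\br|+\kappa|\bz-\bz'|$.

We turn to the potentials. Define $\varphi_k=(\Psi-\Psi_k)\circ T_k$, and fix the additive constant in $\Phi_k$ by
\begin{equation}
 \int\varphi_k\,\dd\gamma=0.
 \label{eq:normalization}
\end{equation}
On $\{J=k\}$ we have $|\nabla\varphi_k(\bz')|\le\kappa|\nabla\Psi(\by)-\bz'|\le\kappa(\kappa|\br|+|\bz-\bz'|)$. Since $\bz'$ is independent of $J$ and $w_k\ge1/\kappa$, the function $|\nabla\varphi_k|$ has dimension-free Gaussian tails under $\gamma$. By \eqref{eq:pisier}, $\gamma(|\varphi_k|>u)\le Ce^{-u/C}$. For every $k$,
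\[
 \Phi(\bz)\ge\bz\cdot T_k(\bz)-\Psi(T_k(\bz))=\Phi_k(\bz)-\varphi_k(\bz).
\]
Conversely, $\Psi(\by)\le\Psi(\ba)+\bz\cdot(\by-\ba)+\kappa|\br|^2/2$, so that
\[
 \Phi(\bz)=\bz\cdot\ba-\Psi(\ba)\le\bz\cdot\by-\Psi(\by)+\frac\kappa2|\br|^2\le\Phi_J(\bz)-\varphi_J(\bz')+\frac\kappa2|\br|^2 .
\]
These two bounds give the rest of \eqref{eq:cells}. \qed

\section{The boundary layer}
\label{sec:layer}

In this section we prove (ii). We fix $j\ne k$ and drop the indices $jk$. A superscript $s$ always denotes linear interpolation between the labels $j$ and $k$, as in $M^s=(1-s)M_j+sM_k$.

A bound involving a constant $C$ is said to hold \emph{with overwhelming probability} (w.o.p.) if, for every $n$, one can choose $C=C(n,K,\kappa)$ so that it fails with probability at most $d^{-n}$ for large $d$. A quantity is \emph{polynomially bounded} if it is bounded by a power of $d$ which does not depend on $n$.

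\subsection{Regularized maps and free energy}

We need to differentiate the matrices $M_k$, so we first smooth them. The following lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
There are smooth gradient maps $\tT_k$ whose Jacobians $\tM_k$ have polynomially bounded derivatives up to order two and satisfy
\begin{equation}
 \frac{I}{3\kappa}\le\tM_k\le\kappa I,\quad |\partial_{\bv}\tM_k|\le CL|\bv|,\quad
 \|T_k-\tT_k\|_{2}\le C,\quad \|M_k-\tM_k\|_{2}\le CL,
 \label{eq:smooth}
\end{equation}
where the last two norms are in $L^2(\gamma)$.
\end{lemma}

By a change of variables, $\cF(s)=\int\ell^s\dd\gamma$, where
\begin{equation}
 \ell^s(\bz)=\log\frac{\nu^s}{P_0}(T^s(\bz))=\log\gamma(\bz)-\log\det M^s(\bz)+V(T^s(\bz)).
 \label{eq:ell}
\end{equation}
By \eqref{eq:caffarelli} and \eqref{eq:growth}, $\cF$ is $Cd$-Lipschitz. The gradient of $\log(\nu_j/P_0)$ is at most $C(\sqrt d+|\bx|)$. Replacing $\by$ by $\ba$ and using Jensen's inequality, we therefore get
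\begin{equation}
 \cF(0)\le\E\Big[\log\frac{\nu_j}{P_0}(\ba)\,\Big|\,J=j\Big]+C\sqrt d\le\log\frac1{w_j}+C\sqrt d.
 \label{eq:F0}
\end{equation}

Define $\widetilde\nu^s$ and $\tl^s$ in the same way from $\tT^s$. The bounds \eqref{eq:growth} and \eqref{eq:smooth} give
\begin{equation}
 \Big|\int\tl^s\dd\gamma-\cF(s)\Big|\le CL\sqrt d,\qquad |\nabla\tl^s(\bz)|\le C(L\sqrt d+|\bz|).
 \label{eq:ellgrad}
\end{equation}
Then \eqref{eq:pisier}, with $\lambda=\pm(\log d)/\eta$, shows that $|\tl^s-\cF(s)|\le C\eta$ w.o.p.\ under $\gamma$. The functions $|T_i-\tT_i|$ and $|\tT_k-\tT_j|$ are $2\kappa$-Lipschitz, so they have Gaussian concentration. Their means are respectively at most $C$ and, by (H3), at least $\sqrt d/\kappa-C$.

All these functions have polynomially bounded Lipschitz constants on the ball of radius $2\sqrt d$. Moreover $|\bz_\theta|^2+|\dot\bz_\theta|^2=|\bg|^2+|\bg'|^2$. Let $\mathcal Q=\{0,1/d,\dots,1\}$. A union bound over a polynomially fine grid of angles shows that w.o.p., for all $\theta$, all $i$ and all $q\in\mathcal Q$,
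\begin{equation}
\begin{gathered}
 |\bz_\theta|,\ |\dot\bz_\theta|\le2\sqrt d,\qquad |(T_i-\tT_i)(\bz_\theta)|\le C\sqrt{\log d},\\
 |(\tT_k-\tT_j)(\bz_\theta)|\ge\frac{\sqrt d}{2\kappa},\qquad |\tl^q(\bz_\theta)-\cF(q)|\le C\eta .
\end{gathered}
\label{eq:good}
\end{equation}
This argument cannot be used for $T$ itself, because a polynomial grid misses the boundary layer. The next subsection provides a substitute.

\subsection{Subsolutions of the linearized equation}

For functions of $\bx$, consider the operator \cite{kol2,kk}
\begin{equation}
 \cL f=\tr(AD^2f)-\bz\cdot\nabla f,\qquad \Gamma(f,h)=\nabla f\cdot A\nabla h,\qquad \Gamma(f)=\Gamma(f,f).
\end{equation}
The Monge--Amp\`ere equation reads
\begin{equation}
 \log\det B=-V(\bx)-\log\gamma(\bz).
 \label{eq:MA}
\end{equation}
Thus $P_0A=\gamma(\bz)\operatorname{cof}B$. The cofactor matrix is divergence-free, so $P_0\,\cL f=\dv(P_0A\nabla f)$. It follows that $\int h\,\cL f\,\dd P_0=-\int\Gamma(f,h)\,\dd P_0$ for compactly supported Lipschitz $h$. Differentiating \eqref{eq:MA} once and twice gives
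\begin{equation}
 \cL\bz=-\nabla V,\qquad \cL B_{ab}=\tr(A\,\partial_aB\,A\,\partial_bB)-\partial_{ab}V+(B^2)_{ab}.
 \label{eq:LB}
\end{equation}
We also have $\cL\bx=-\bz$. For a function $\alpha$ and a vector field $\bm\beta$ on noise space, the chain rule yields
\begin{equation}
 \cL[\alpha(\bz)]=\tr(BD^2\alpha)-\nabla V\cdot\nabla\alpha,\qquad
 \cL[\bm\beta(\bz)\cdot\bx]=\bx\cdot\cL[\bm\beta(\bz)]-\bm\beta\cdot\bz+2\dv\bm\beta .
 \label{eq:tame}
\end{equation}
The matrix $A$, which can be exponentially large, is absent from these two formulas. It also cancels in the quadratic terms of the next inequality.

\begin{lemma}\label{lem:bochner}
For every smooth vector field $\bxi(\bx)$,
\[
 \cL(\bxi\cdot B\bxi)\ge-2\tr[(D\bxi)^2]-\kappa^2|\bxi|^2+2B\bxi\cdot\cL\bxi .
\]
\end{lemma}

\begin{proof}
Let $Y=A^{1/2}(\partial_{\bxi}B)A^{1/2}$, which is symmetric, and $Z=B^{1/2}(D\bxi)A^{1/2}$. The product rule, \eqref{eq:LB} and the symmetry of $D^3\Psi$ give
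\[
 \cL(\bxi\cdot B\bxi)=|Y|^2+4\tr(YZ)+2|Z|^2-\bxi\cdot D^2V\bxi+|B\bxi|^2+2B\bxi\cdot\cL\bxi .
\]
The first three terms add up to $|Y+Z+Z^\top|^2-2\tr(Z^2)$, and $\tr(Z^2)=\tr[(D\bxi)^2]$.
\end{proof}

Let $U$ be a Borel subset of $\{|\bz|\le2\sqrt d\}$, and let $U^+$ be its open $1/d$-neighborhood. A smooth function $F$ on $T(U^+)$ will be called a \emph{subsolution} if $|F|$ and the negative part of $\cL F$ are polynomially bounded. An upper bound on a subsolution at typical points extends to the whole circle.

\begin{lemma}\label{lem:capacity}
Let $F$ be a subsolution, $u\ge0$, and $p=P_0\{\bx\in T(U^+):F(\bx)>u\}$. Then
\[
 \PP\big(\exists\theta:\ \bz_\theta\in U,\ F(T(\bz_\theta))\ge u+1\big)\le d^{C}\sqrt p,
\]
where $C$ does not depend on $u$.
\end{lemma}

\begin{proof}
Let $\chi=(1-2d\operatorname{dist}(\bz,U))_+$, $h=(F-u)_+$ and $f=\chi h$. Then $f$ is Lipschitz with compact support in $T(U^+)$. As $\chi$ is a function of $\bz$, we have $\Gamma(\chi)=\nabla_{\bz}\chi\cdot B\nabla_{\bz}\chi\le4\kappa d^2$. The usual Caccioppoli computation gives
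\[
 \int\Gamma(f)\,\dd P_0=\int\big[\Gamma(\chi^2h,F)+h^2\Gamma(\chi)\big]\dd P_0
 =\int\big[-\chi^2h\,\cL F+h^2\Gamma(\chi)\big]\dd P_0\le d^Cp .
\]
Also $\int f\,\dd P_0\le d^Cp$.

Next, $\int\tr A\,\dd P_0=\int\bz\cdot T\,\dd\gamma\le\kappa d$. This Gaussian integration by parts is justified by a cutoff, since $\tr A\ge0$ and $T\in L^2(\gamma)$. The derivative of $f(T(\bz_\theta))$ is $A\nabla f\cdot\dot\bz_\theta$, where $\dot\bz_\theta$ is independent of $\bz_\theta$, and $|A\nabla f|^2\le\Gamma(f)\tr A$. Hence
\[
 \E\max_\theta f(T(\bz_\theta))\le\int f\,\dd P_0+2\pi\int|A\nabla f|\,\dd P_0
 \le d^Cp+2\pi\sqrt{\kappa d\cdot d^Cp}.
\]
On the event in the statement the maximum is at least $1$. Markov's inequality concludes the proof.
\end{proof}

To build subsolutions, call a function \emph{tame} if it has the form $\alpha(\bz)+\bm\beta(\bz)\cdot\bx$, where $\alpha$ and $\bm\beta$ are smooth and polynomially bounded on $U^+$ together with their derivatives up to order two. By \eqref{eq:caffarelli}, \eqref{eq:growth} and \eqref{eq:tame}, if $f$ is tame then $f$, $\nabla f$ and $\cL f$ are polynomially bounded on $T(U^+)$. Together with $\cL|\bxi|^2\ge2\bxi\cdot\cL\bxi$ and Lemma~\ref{lem:bochner}, this shows that
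\begin{equation}
 f,\quad|\bxi|^2,\quad\bxi\cdot B\bxi\quad\text{are subsolutions if $f$ and the components of $\bxi$ are tame.}
 \label{eq:subsol}
\end{equation}

\subsection{Proof of (ii)}

There are four steps. We locate the image of the circle, bound $B$ at typical points, carry that bound into the layer, and finally prove the matching lower bound on $\Lambda$.

\paragraph{Step 1: the image follows the segment.}
Let $\bm\Delta=\tT_k-\tT_j$ and
\[
 U=\{\bz:\ |\bz|\le2\sqrt d,\ |\bm\Delta(\bz)|\ge\sqrt d/(2\kappa),\ \cA(\bz)\subset\{j,k\}\}.
\]
On the event \eqref{eq:good}, every point of the circle with $\cA\subset\{j,k\}$ lies in $U$. For $\bx\in T(U^+)$ define
\[
 \hat s(\bx)=\frac{(\bx-\tT_j(\bz))\cdot\bm\Delta(\bz)}{|\bm\Delta(\bz)|^2},\qquad
 \bm e(\bx)=\bx-\tT_j(\bz)-\hat s(\bx)\bm\Delta(\bz).
\]
The function $\hat s$ and the components of $\bm e$ are tame.

On $U^+$, every label $i\notin\{j,k\}$ satisfies $\Phi_i\le\max_l\Phi_l-\frac12\log^2d$. By (i), the following therefore holds w.o.p.\ under $P_0$:
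\begin{equation}
 \bz\in U^+\ \Longrightarrow\ |\bx-\tT^\iota(\bz)|\le C\sqrt{\log d}\ \text{ and }\ |\hat s(\bx)-\iota|\le C\sqrt{\frac{\log d}d}\ \text{ for some }\iota\in\{0,1\}.
 \label{eq:bulk}
\end{equation}
We apply Lemma~\ref{lem:capacity} to the subsolutions $|\bm e|^2$, $-\sqrt d\,\hat s$ and $\sqrt d\,(\hat s-1)$. W.o.p., at all points of the circle in $U$,
\begin{equation}
 |\bm e|\le C\sqrt{\log d},\qquad \operatorname{dist}(\hat s,[0,1])\le C\sqrt{\log d/d}.
 \label{eq:segment}
\end{equation}
We also apply the lemma to $|\bx-\tT_i(\bz)|^2$, for $i=j,k$, with $U$ replaced by $U\cap\{\cA=\{i\}\}$. W.o.p., at all points of the circle,
\begin{equation}
 \cA(\bz)=\{i\}\ \Longrightarrow\ |T(\bz)-\tT_i(\bz)|\le C\sqrt{\log d}.
 \label{eq:ends}
\end{equation}

\paragraph{Step 2: a trace bound at typical points.}
For $q\in\mathcal Q$ and $s\in\R$, set
\begin{equation}
 G_q(s,\bx)=\tr\big[\tM^s(\tM^q)^{-1}(\tM^sB-I)\big],
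\end{equation}
where the matrices $\tM$ are evaluated at $\bz$. This function is $Cd$-Lipschitz in $s\in[-1,2]$. Fix $\iota\in\{0,1\}$ and a constant $C_1$, and let
\[
 \bh(\bx)=\tT^\iota(\bz)-\bx,\qquad E=\{\bx:\ |\bz|\le3\sqrt d,\ |\bh|\le C_1\sqrt{\log d}\}.
\]
We claim that for every $n$ there is $C$ such that
\begin{equation}
 P_0\{\bx\in E:\ G_q(\iota,\bx)>C\eta\}\le d^{-n}.
 \label{eq:trace}
\end{equation}

Let $Q(\bz)=\tM^\iota(\tM^q)^{-1}$ and $\bu(\bx)=Q\bh$. Since the derivatives of the $\tM_i$ are symmetric tensors,
\[
 D\bu=Q(\tM^\iota B-I)+HB,\qquad H=\partial_{\bv}\tM^\iota-Q\,\partial_{\bv}\tM^q\quad\text{with }\bv=(\tM^q)^{-1}\bh .
\]
On $E$ we have $|H|\le CL\sqrt{\log d}$ by \eqref{eq:smooth}. Consequently, on $E$,
\begin{equation}
 |\dv\bu-G_q(\iota,\cdot)|\le C\eta,\qquad |D\bu|^2\le Cd,\qquad\|D\bu\|\le CL\sqrt{\log d}.
 \label{eq:Du}
\end{equation}
As functions of $\bx\in\R^d$, $Q$ is bounded and $CL$-Lipschitz in operator norm, and $\bh$ is $C$-Lipschitz. So the restriction of $\bu$ to $E$ is $CL\sqrt{\log d}$-Lipschitz.

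We bound the divergence by the familiar device of a small change of variables. Take $t=\sqrt{\log d/d}$. For large $d$, the map $\bx\mapsto\bx+t\bu$ is injective on $E$, and $\|tD\bu\|\le1/2$ there. For $\|X\|\le1/2$, the series of the logarithm gives $\log\det(I+X)\ge\tr X-|X|^2$. Hence
\begin{align*}
 1&\ge\int_E\det(I+tD\bu)\,e^{-V(\bx+t\bu)}\,\dd\bx\\
 &\ge\int_E\exp\Big(t\dv\bu-t^2|D\bu|^2-t\nabla V\cdot\bu-\frac{\kappa^2t^2}2|\bu|^2\Big)\dd P_0
 \ \ge\ d^{-C}\int_Ee^{t\dv\bu}\,\dd P_0 .
\end{align*}
By Markov's inequality, $\dv\bu\le(C+n)\sqrt{d\log d}$ on $E$, outside a set of mass $d^{-n}$. With \eqref{eq:Du}, this proves \eqref{eq:trace}.

\paragraph{Step 3: the upper bound.}
Consider $F_q(\bx)=G_q(\hat s(\bx),\bx)$. If $\bxi_1,\dots,\bxi_d$ are the columns of $\tM^{\hat s}(\tM^q)^{-1/2}$, then
\[
 F_q=\sum_{a=1}^d\bxi_a\cdot B\bxi_a-\tr\big[\tM^{\hat s}(\tM^q)^{-1}\big].
\]
Because $\tM^s$ is affine in $s$, the last term and the components of the $\bxi_a$ are tame. By \eqref{eq:subsol}, $F_q$ is a subsolution. By \eqref{eq:bulk}, \eqref{eq:trace} and the Lipschitz bound in $s$, the part of $T(U^+)$ where $F_q>C\eta$ has mass at most $3d^{-n}$, for a suitable $C$ depending on $n$. Lemma~\ref{lem:capacity} shows that w.o.p.\ $F_q\le C\eta$ at all points of the circle in $U$, for all $q\in\mathcal Q$.

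Take such a point. By \eqref{eq:segment} there is $q\in\mathcal Q$ with $|q-\hat s|\le C\sqrt{\log d/d}$, and then $|\bx-\tT^q(\bz)|\le C\sqrt{\log d}$. Let $0<b_1\le\dots\le b_d$ be the eigenvalues of $(\tM^q)^{1/2}B(\tM^q)^{1/2}$. We have
\[
 \sum_ab_a-d=G_q(q,\bx)\le F_q(\bx)+C\eta\le C\eta,
\]
and therefore
\[
 \sum_{a\ge2}\log b_a\le\sum_{a\ge2}(b_a-1)\le C\eta .
\]
This is the required control of the $d-1$ tangent directions. On the other hand, \eqref{eq:MA}, \eqref{eq:growth} and \eqref{eq:good} give
\[
 \sum_{a\ge1}\log b_a=-\tl^q(\bz)+V(\tT^q(\bz))-V(\bx)\ge-\cF(q)-C\eta .
\]
Thus $\log b_1\ge-\cF(q)-C\eta$. The smallest eigenvalue of $B$ is $1/\Lambda(\bz)$, so $b_1\le\kappa/\Lambda(\bz)$ and
\[
 \log\Lambda(\bz)\le\cF(q)+C\eta .
\]
By \eqref{eq:good} we may replace $\tT^q$ by $T^q$, which proves (a). If $\cA(\bz)=\{j\}$, then \eqref{eq:ends} allows us to take $q=0$, and \eqref{eq:F0} gives $\log\Lambda(\bz)\le C\eta$.

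\paragraph{Step 4: the lower bound.}
Let $\mathcal I$ be a crossing and $q\in\mathcal Q$. By \eqref{eq:ends}, the continuous function $\hat s$ goes from $0$ to $1$ along $\mathcal I$, up to errors $C\sqrt{\log d/d}$. By \eqref{eq:segment}, some point of $\mathcal I$ satisfies $|T-\tT^q|\le R$, where $R=C\sqrt{\log d}\ge1$ is deterministic. At one of the two endpoints, $|T-\tT^q|\ge c\sqrt d>2R$. So $\mathcal I$ contains an arc $\mathcal I'$ along which $|T-\tT^q|$ goes from $R$ to $2R$ and never exceeds $2R$. By \eqref{eq:good}, this arc lies in the deterministic set
\[
 E_q=\{\bz:\ |\bz|\le2\sqrt d,\ \tl^q(\bz)\ge\cF(q)-C\eta,\ |T(\bz)-\tT^q(\bz)|\le2R\}.
\]

This set is exponentially small. For $\bz\in E_q$, the point $\bz^*=(\tT^q)^{-1}(T(\bz))$ is within $6\kappa R$ of $\bz$. By \eqref{eq:ellgrad},
\[
 \log\frac{\widetilde\nu^q}{P_0}(T(\bz))=\tl^q(\bz^*)\ge\cF(q)-C\eta .
\]
Hence $\gamma(E_q)=P_0(T(E_q))\le e^{-\cF(q)+C\eta}$. By Markov's inequality, w.o.p.\ the set $\{\theta:\bz_\theta\in E_q\}$ has Lebesgue measure at most $e^{-\cF(q)+C\eta}$ for every $q\in\mathcal Q$.

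The speed of $(T-\tT^q)(\bz_\theta)$ is at most $2\sqrt d(\Lambda+\kappa)\le C\sqrt d\,\Lambda$. It follows that
\[
 R\le C\sqrt d\,\max_{\mathcal I'}\Lambda\ \cdot e^{-\cF(q)+C\eta}.
\]
This is (b) for $s=q$. For general $s$ we take the nearest $q\in\mathcal Q$ and use that $\cF$ is $Cd$-Lipschitz. A union bound over the pairs $j,k$ completes the proof of (ii). \qed

\medskip
Parts (iii) and (iv) are proved in Appendices~\ref{app:extensive} and~\ref{app:triple}.

\section{Conclusion}

The shock found in \cite{bm2026} is a general feature of optimal transport to well-separated regular pure states. Noise space splits into cells, on each of which the transport is essentially that of a single state. Across a typical point of a wall, the image follows the linear interpolation of the two Brenier maps. The exponent of the speciation time is the free-energy barrier along this particular path, which need not be the cheapest one, as the Curie--Weiss model shows.

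We have determined the exponent but not the prefactor. We have not studied the junctions of three or more cells, which a random circle avoids, or the rounding of these curved shocks by entropic regularization. It would also be natural to let the number of states grow with the dimension.

\appendix
\section{Appendix: Complementary estimates}

\subsection{Regularization of the pure-state maps}
\label{app:smooth}

We prove Lemma~\ref{lem:smooth}. We start from a third-order estimate of the type obtained in \cite{kol1}:
\begin{equation}
 \int|DM_k|^2\,\dd\gamma\le Cd.
 \label{eq:third}
\end{equation}
To derive it, use \eqref{eq:LB} with $\nu_k$ in place of $P_0$, so that $A=M_k$. Taking the trace gives $\cL\tr B\ge\kappa^{-2}|DB|^2-\kappa^2d$. Integrate this against $\chi(\bz/n)\,\dd\nu_k$, where $0\le\chi\le1$ is a smooth compactly supported cutoff equal to $1$ near the origin. The left-hand side equals $\int\tr B\;\cL[\chi(\bz/n)]\,\dd\nu_k$, which tends to zero as $n\to\infty$ by \eqref{eq:tame}. Hence $\int|DB|^2\dd\nu_k\le\kappa^4d$. Differentiating $M_k=B^{-1}\circ T_k$ gives $|DM_k|\le\kappa^3|DB|$, and \eqref{eq:third} follows.

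Let $\epsilon=L^2/d$, and let $O_\epsilon f(\bz)=\E f(e^{-\epsilon}\bz+\sqrt{1-e^{-2\epsilon}}\,\bg)$ be the Ornstein--Uhlenbeck semigroup. Set $\tT_k=O_\epsilon T_k$. This is a gradient map with Jacobian $\tM_k=e^{-\epsilon}O_\epsilon M_k$, which gives the first bound in \eqref{eq:smooth}.

The semigroup multiplies the Hermite component of degree $n$ by $e^{-\epsilon n}$. Since $(1-e^{-\epsilon n})^2\le\min(\epsilon n,\epsilon^2n^2)$, we get from \eqref{eq:third}
\[
 \|T_k-\tT_k\|_2^2\le\epsilon^2\big(\|M_k\|_2^2+\|DM_k\|_2^2\big)\le C,\qquad
 \|M_k-O_\epsilon M_k\|_2^2\le\epsilon\|DM_k\|_2^2\le CL^2 .
\]
The factor $e^{-\epsilon}$ changes $O_\epsilon M_k$ by at most $\epsilon\kappa\sqrt d\le\kappa$. This proves the last two bounds in \eqref{eq:smooth}.

The second bound is immediate under \eqref{eq:H4}. Otherwise $L=\epsilon^{-1/2}$, and a Gaussian integration by parts gives
\[
 \partial_{\bv}\tM_k=D(\tM_k\bv)=\frac{e^{-2\epsilon}}{\sqrt{1-e^{-2\epsilon}}}\,
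 \E\big[M_k(e^{-\epsilon}\bz+\sqrt{1-e^{-2\epsilon}}\,\bg)\,\bv\otimes\bg\big].
\]
By Bessel's inequality, the expectation has Hilbert--Schmidt norm at most $\kappa|\bv|$. Finally, two integrations by parts bound the second derivatives of each entry of $\tM_k$ by $C/\epsilon$. \qed

\subsection{Proof of (iii)}
\label{app:extensive}

The upper bound follows from \eqref{eq:F0} and the fact that $\cF$ is $Cd$-Lipschitz.

For the lower bound, consider the $K+1$ maps $T^s$ with $s\in\{0,1/K,\dots,1\}$. By (H3) their mutual distances in $L^2(\gamma)$ are at least $\sqrt d/(\kappa K)$. So one of them satisfies $\|T^s-T_i\|_2\ge\sqrt d/(2\kappa K)$ for all $i$. Let $\Psi^s$ be the Legendre transform of $\Phi^s$, and let $h_i=\Psi^s-\Psi_i$. Both $\Psi^s$ and $\Psi_i$ are $\kappa^{-1}$-strongly convex, and their gradients equal $\bz$ at $T^s(\bz)$ and $T_i(\bz)$ respectively. Hence
\[
 h_i(T_i(\bz))-h_i(T^s(\bz))\ge|T_i(\bz)-T^s(\bz)|^2/\kappa .
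\]
Integrating, $\int h_i\,\dd\nu_i\ge\int h_i\,\dd\nu^s+3c_0d$ for some $c_0=c_0(K,\kappa)>0$.

We have $|\nabla h_i(\bx)|\le C(\sqrt d+|\bx|)$. By \eqref{eq:pisier}, under either $\nu_i$ or $\nu^s$, the function $h_i$ is within $c_0d$ of its mean except with probability $Ce^{-cd}$. By (H2), $|h_i(\ba)-h_i(\by)|<c_0d$ except with probability $Ce^{-cd}$. The set
\[
 E=\Big\{h_i\le\int h_i\,\dd\nu^s+c_0d\ \text{ for all }i\Big\}
\]
therefore satisfies $\nu^s(E)\ge1/2$ and $P_0(E)\le Ce^{-cd}$. We conclude that
\[
 \cF(s)\ge\nu^s(E)\log\frac1{P_0(E)}-\log2\ge c'd. \tag*{\qed}
\]

\subsection{Proof of (iv)}
\label{app:triple}

It is enough to show that every sequence of models with $d\to\infty$ has a subsequence along which the two claims hold. Let $f_k=(\Phi_k-\Phi_1)/\sqrt d$, viewed as random variables under $\gamma$. Then $\E|\nabla f_k|^4\le C$ and $\|D^2f_k\|\le\kappa/\sqrt d$. By the Gaussian Poincar\'e inequality, the variances are bounded. By (i), each $f_k$ is within $o(1)$ of $\max_if_i$ with probability at least $w_k-o(1)$. Since $f_1=0$, both $\{f_k\ge-1\}$ and $\{f_k\le1\}$ have probability bounded below, so the means are bounded too. We pass to a subsequence along which the means, the covariances and the weights converge.

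Chatterjee's second-order Poincar\'e inequality \cite[Theorem 2.2]{chatterjee} concerns a $C^2$ function $f$ of a standard Gaussian vector with finite fourth moment. It bounds the total variation distance between $f$ and the Gaussian with the same mean and variance by
\[
 2\sqrt5\,\big(\E|\nabla f|^4\big)^{1/4}\big(\E\|D^2f\|^4\big)^{1/4}\big/\operatorname{Var}f .
\]
Applied to those linear combinations of the $f_k$ whose variance does not tend to zero, it shows that $(f_k)$ converges in law to a possibly degenerate Gaussian vector $(\zeta_k)$.

For $f=f_j-f_k$ with $j\ne k$, the Hermite expansion and the Cauchy--Schwarz inequality give
\[
 \big(\E|\nabla f|^2\big)^2\le\operatorname{Var}f\cdot\big(\E|\nabla f|^2+\E|D^2f|^2\big)\le C\operatorname{Var}f .
\]
By (H3), $\E|\nabla f|^2\ge\kappa^{-2}$. So the $\zeta_k$ are almost surely distinct. Each $\zeta_k$ is the maximum with probability at least $\lim w_k$, hence exactly $\lim w_k$. This gives $\gamma(\cA=\{k\})=w_k+o(1)$.

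Now fix distinct labels $i,j,k$ and let $\bm Y=(f_i-f_k,f_j-f_k)$. Its limit law charges each of the three open sectors of the plane in which one of these labels beats the other two. A line through the origin meets at most two of these sectors. The limit is therefore either nondegenerate or carried by a line which avoids the origin. In both cases $p_\delta=\gamma(|\bm Y|\le2\delta)$ satisfies $\limsup_dp_\delta=O(\delta^2)$ as $\delta\to0$.

Suppose that $i,j,k$ are all active at a point of the circle. For large $d$, $|\bm Y|\le\delta$ at this point. Then either $|\bm Y(\bz_0)|\le2\delta$, or the curve $\bm Y(\bz_\theta)$ has length at least $\delta$ inside the disc of radius $2\delta$. The expectation of this length is at most $2\pi\E[|D\bm Y|\,\mathbf 1_{|\bm Y|\le2\delta}]\le Cp_\delta^{3/4}$. The probability of a triple point is thus at most $p_\delta+Cp_\delta^{3/4}/\delta$. Its upper limit is $O(\sqrt\delta)$, and $\delta$ is arbitrary. \qed

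\subsection{Computations for the Curie--Weiss model}
\label{app:cw}

Here constants may depend on $\beta$ and $\sigma$, except in the last paragraph.

\paragraph{The assumptions.}
Any convolution with $\N(0,\sigma^2I)$ satisfies $D^2V\le\sigma^{-2}I$. So $P_0$ and $p_{\pm h_*}^{\otimes d}$ are regular, and $t_h'\ge\sigma$ by Caffarelli's theorem. The derivative $t_h'(z)$ is the ratio of the hazard rate of $\N(0,1)$ at $z$ to that of $p_h$ at $t_h(z)$. As $z\to+\infty$ these rates are equivalent to $z$ and $t_h(z)/\sigma^2$, while $|t_h(z)-\sigma z|\le1$. Thus $t_h'\to\sigma$, and the same holds at $-\infty$. The maps $t_{\pm h_*}$ are therefore Lipschitz. The Brenier maps of the two states apply them coordinate by coordinate, so (H1) holds. The means of the states are $2m\sqrt d$ apart, which gives (H3).

For (H2), let $\phi_u$ be the density of $\N(u,\sigma^2)$ and $\pi_h=e^h/(2\cosh h)$. Differentiating the identity between distribution functions which defines $t_h$, we find, at $x=t_h(z)$,
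\[
 0\le\partial_ht_h(z)=\frac{2\pi_h(1-\pi_h)\int_{-1}^1\phi_u(x)\,\dd u}{\pi_h\phi_1(x)+(1-\pi_h)\phi_{-1}(x)}\le4e^{1/(2\sigma^2)},
\]
because $\phi_u\le e^{1/(2\sigma^2)}\max(\phi_1,\phi_{-1})$ for $|u|\le1$. Draw $h$ with density proportional to $e^{-d\,f(h)}$ and, independently, $\bz'\sim\gamma$. Set $J=\operatorname{sign}h$, $a_i=t_h(z_i')$ and $y_i=t_{Jh_*}(z_i')$. By \eqref{eq:HS} these variables have the required laws, and $|\br|\le C\sqrt d\,\big||h|-h_*\big|$. Since $f''(h_*)>0$ and $f$ grows quadratically, $f(h)-f(h_*)$ lies between two positive multiples of $(|h|-h_*)^2$. So $|\br|$ has Gaussian tails uniformly in $d$, and (H2) holds for $\kappa$ large enough.

\paragraph{The barrier.}
Here $\nu^s=\mu_s^{\otimes d}$. Let
\[
 \mathcal H_{\bx}(h)=d\,[f(h)-f(h_*)]-\sum_i\log p_h(x_i).
\]
Since $|\partial_h\log p_h|\le2$, we have $\operatorname{sign}(h)\,\mathcal H_{\bx}'(h)\ge d(|h|/\beta-3)$. The minimum of $\mathcal H_{\bx}$ is therefore attained in $[-3\beta,3\beta]$, where $\mathcal H_{\bx}$ is $Cd$-Lipschitz. The same is true of its average over $\bx$. By \eqref{eq:HS}, uniformly in $\bx$,
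\[
 -\log P_0(\bx)=\min_{|h|\le3\beta}\mathcal H_{\bx}(h)+O(\log d).
\]
Under $\mu_s^{\otimes d}$, both $\mathcal H_{\bx}(0)$ and $\mathcal H_{\bx}'(h)$ are sums of independent terms and have variance $O(d)$. Integrating the derivative gives $\E\sup_{|h|\le3\beta}|\mathcal H_{\bx}(h)-\E\mathcal H_{\bx}(h)|=O(\sqrt d)$. Hence, uniformly in $s$,
\[
 \cF(s)=d\min_h\big\{\KL(\mu_s\|p_h)+f(h)-f(h_*)\big\}+O(\sqrt d),
\]
which proves \eqref{eq:cw}.

\paragraph{Small $\sigma$.}
Fix $\beta$ and let $\sigma\to0$. Uniformly in $x$ and $|h|\le3\beta$,
\[
 -\log p_h(x)=\frac{(|x|-1)^2}{2\sigma^2}+O\Big(\log\frac1\sigma\Big).
\]
The entropy of $\mu_s$ is at least $\log\sigma$, because $t_h'\ge\sigma$. It is bounded above because the variance is. Therefore
\[
 2\sigma^2b(\beta,\sigma)=\max_s\int(|x|-1)^2\,\dd\mu_s+o(1).
\]
The maps $t_{\pm h_*}$ are within $\sigma$, in $L^2$, of the nondecreasing maps onto a single spin of mean $\pm m$. These two step functions differ on a set of probability $m$, where their interpolation equals $2s-1$. Elsewhere it equals $\pm1$. The integral thus converges, uniformly in $s$, to $m(1-|2s-1|)^2$. The maximum is $m$, which proves \eqref{eq:smallsigma}.

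\end{document}
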